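\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,lmodern}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{hyp}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{A Short Proof of the Instrument-Free Identification of Price Elasticities, with an Application to Fare Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Haultf\oe uille, Wang, F\'evrier and Wilner show that the relative sales of two goods identify price elasticities without instruments, even when prices change at random dates driven by total sales. We give a short, elementary proof of their theorem. Given the arrival dates, a market is a finite sequence of independent consumers. One use of the chain rule then shows how sales split between the goods, jointly in all periods and for arbitrary stopping times. The elasticities follow from two linear equations. We also make precise how the rank condition must be read when some listed prices are never charged.
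\end{abstract}

\section{Introduction}

Firms that sell perishable goods adjust their prices as sales come in. Prices are then endogenous, and cost shifters are often unavailable. \citet{dwfw}, DWFW hereafter, solve this problem by comparing two goods whose prices change at the same dates. Their main result (Theorem 2.1) has two conclusions. If these dates depend on past purchases only through total sales, the sales of each period split binomially between the goods, with logit probabilities. Under a rank condition on prices, both elasticities are then identified.

\medskip
The difficulty is feedback: sales determine when prices change, and prices determine who buys. DWFW handle it by cutting time into small cells, bounding the probability of two purchases in a cell, deriving two-sided approximations to a conditional probability and taking two successive limits (their Appendix D.1 and Lemma D.1). This computation is written for a single period that closes when a sales quota is reached. For identification, they appeal to the fixed effect logit model.

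\medskip
This article replaces the argument by two exact identities. First, we condition on the arrival dates of consumers, including those who do not buy. The probability of any sequence of purchase decisions is then a finite product, from which the binomial distributions can be read off. Second, a cross-product of sales shares removes the unobserved demand levels and leaves an equation that is linear in the elasticities. The only outside fact we use is the textbook construction of a Poisson process from independent draws, which involves no stopping time. The proof covers all stopping times at once, and it gives the independence across periods on which fixed effect logit arguments rely.

\paragraph*{Related Literature.}
The closest work is DWFW, and we know of no other proof of their theorem. Without feedback, the binomial split is classical. It is a form of the colouring theorem \citep{kingman}, it underlies the conditional Poisson likelihood of \citet{hhg}, and \citet[Theorem 4.1]{lm} use it for sequential inference on processes with proportional intensities. Two general tools could be used to add feedback. One is the strong Markov property, applied at each price change and followed by a further argument for the joint distribution. The other is the likelihood formula for marked point processes \citep{jacod}, of which our product is an elementary discrete counterpart. Both leave the random dates to a continuous-time theorem, and we need neither.

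\medskip
Our ingredients are old, and our contribution is to combine them in this problem. Viewing sales as a sequential selection from a larger Poisson stream is the thinning device of \citet{ls} and \citet{ogata}. That a rule based on the observed past does not alter the form of a likelihood is familiar from sequential analysis \citep{bw}. The cross-product is a version of the odds ratio of \citet{mh} and of the conditional logit argument of \citet{rasch} and \citet{chamberlain}; see \citet{jochmans} for multiplicative two-way models and \citet{dhw} for a survey.

\medskip
Section 2 explains the idea and states the theorem. Section 3 discusses what it gives for fare classes, and Section 4 concludes. The appendix contains an example on the rank condition and the complete proof.

\section{A short route to demand identification}

\subsection{Intuition behind the proof}

Line up the consumers in order of arrival. Each one buys good $a$, buys good $b$ or leaves. Take a possible sequence of decisions, and turn one purchase of $a$ into a purchase of $b$. The firm reacts only to total sales, so every consumer faces the same prices as before. The probability of the sequence therefore changes in a single factor: it is multiplied by the ratio of the two demands at the prices faced by that buyer. Hence, once we know who bought, what they bought is decided by independent coin tosses.

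\medskip
Now take one buyer in period $j$ and one in period $k$, and compare the outcome ``$a$, then $b$'' with ``$b$, then $a$''. Each involves each good once and each period once. Good effects and period effects cancel from the ratio of the two probabilities, and only prices remain.

\subsection{Setup and assumptions}

We use the model of DWFW and drop the market index. Goods $d\in\{a,b\}$ are sold between dates $0$ and $1$, over $K\ge2$ periods, at positive prices $p=(p_{dk})_{d,k}$. A point $(t,v)$ of the process $V_d$ is a consumer who arrives at date $t$, wants good $d$ and values it at $v$. Demand depends on levels $\xi_a,\xi_b>0$ and on a continuous positive density $s$ on $[0,1]$. Let $Z$ collect what is fixed before sales open: $\xi_a$, $\xi_b$, $s$, $p$ and any parameters of the firm's rule. The components of $Z$ may depend on one another in any way.

\begin{hyp}\label{hyp:demand}
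(Demand) For some constants $\eps_a,\eps_b>1$ and given $Z$, the processes $V_a$ and $V_b$ are independent and Poisson on $[0,1]\times(0,\infty)$, with intensities $\xi_d\,s(t)\,\eps_d\,v^{-1-\eps_d}$.
\end{hyp}

Let $N(t)$ be the number of sales of both goods up to date $t$.

\begin{hyp}\label{hyp:prices}
(Prices and data) The dates $0=\tau_0\le\tau_1\le\dots\le\tau_K=1$ are stopping times of the filtration $\sigma(Z,N(u):u\le t)$. A consumer of good $d$ who arrives in period $k$, namely in $(\tau_{k-1},\tau_k]$, buys if and only if $v\ge p_{dk}$. We observe $p$ and the number $n_{dk}$ of sales of each good in each period.
\end{hyp}

These statements spell out two conventions of the proof in DWFW. Prices are treated as given when demand is described, and a sale that triggers a price change belongs to the period it closes.

\medskip
We say that periods are \emph{nonempty} if $\tau_0<\dots<\tau_K$ almost surely. We say that they are \emph{set by quotas} if each period $k<K$ closes at its $c_k$-th sale, or at date $1$ if that sale never occurs, for integers $c_k\ge1$ fixed by $Z$. Finally, let
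\[
n_k=n_{ak}+n_{bk},\qquad \mu_{dk}=\xi_d\,p_{dk}^{-\eps_d},\qquad \mu_k=\mu_{ak}+\mu_{bk},\qquad \Lambda(x)=\frac1{1+e^{-x}}.
\]

\subsection{Identification results}

A parameter is identified if it is determined by the distribution of $(n_{dk},p_{dk})_{d,k}$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{hyp:demand} and \ref{hyp:prices} hold.
\begin{enumerate}
\item For every $k$, given $(\xi_a,\xi_b,p)$,
\begin{equation}\label{eq:binomial}
n_{bk}\mid n_k=n\ \sim\ \mathrm{Binomial}\Big(n,\ \Lambda\big(\ln(\xi_b/\xi_a)-\eps_b\ln p_{bk}+\eps_a\ln p_{ak}\big)\Big).
\end{equation}
Given $(\xi_a,\xi_b,p)$ and all of $n_1,\dots,n_K$, the variables $n_{b1},\dots,n_{bK}$ keep these distributions and are independent.
\item The pair $(\eps_a,\eps_b)$ is identified if, with positive probability, $k\mapsto1$, $k\mapsto\ln p_{ak}$ and $k\mapsto\ln p_{bk}$ are linearly independent on $\{k:n_k>0\}$.
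\item If periods are nonempty or set by quotas, it is enough that, with positive probability, these functions be linearly independent on $\{1,\dots,K\}$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:proof}. We add three comments. First, Equation \eqref{eq:binomial} and Part 3 are the two conclusions of DWFW. Their statement has no proviso on periods, but it tacitly requires that the listed prices be charged. Indeed, if $\tau_1=1$, the data depend on demand only through $\xi_dp_{d1}^{-\eps_d}$, and the elasticities are not identified whatever the later prices are. Part 3 covers both the reading in which their $K$ periods are genuine intervals and the quota rule of their proof. Part 2 applies to every rule, and its condition bears only on observed variables.

\medskip
Second, identification is explicit. Let $r_{dk}=n_{dk}/n_k$ be the share of good $d$ in period $k$, with $r_{dk}=0$ if $n_k=0$, and let $C_{jk}=\E[r_{aj}r_{bk}\mid p]$. We show that for $j\ne k$ and almost every $p$ such that $\Pr(n_jn_k>0\mid p)>0$,
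\begin{equation}\label{eq:did}
\ln\frac{C_{jk}}{C_{kj}}=\eps_a\ln\frac{p_{ak}}{p_{aj}}-\eps_b\ln\frac{p_{bk}}{p_{bj}}.
\end{equation}
This is an exact difference-in-differences. It allows for zero sales and needs no moment condition on $(\xi_a,\xi_b)$.

\medskip
Third, Parts 1 and 2 use little of the Poisson structure. The relevant consumers may arrive at any finite random set of distinct dates, provided that, given $Z$ and these dates, their goods and valuations are i.i.d.\ with the distribution used in the proof. The number of goods plays no role in Part 1 either. With more goods, the same product gives the multinomial distribution stated by DWFW.

\section{Application to fare classes}

In the railway application of DWFW, the goods are two destinations served by one train and the periods are fare classes. Three features of that setting deserve mention.

\paragraph{Limited capacity.} Sales stop when the train is full, which is a stopping time of total sales. We can treat the remaining time as an additional period in which both $\mu_{dk}$ are zero. The consumers of that period contribute factors equal to one to the product \eqref{eq:product} below, so Parts 1 and 2 still hold.

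\paragraph{Classes that are never opened.} Managers may skip low classes and may never reach high ones. Part 2 allows for both. Its rank condition must, however, be checked on the classes in which tickets were sold. Appendix \ref{app:example} shows that, for general rules, checking it on the classes that were opened is not enough.

\paragraph{A common elasticity.} The baseline specification of DWFW sets $\eps_a=\eps_b=\eps$. Two classes with different relative prices then suffice, as long as they can both record sales on the same train. In that case \eqref{eq:did} gives
\[
\eps=\frac{\ln C_{jk}-\ln C_{kj}}{\ln(p_{ak}/p_{bk})-\ln(p_{aj}/p_{bj})}.
\]

\section{Conclusion}

The identification theorem of DWFW follows from the chain rule for finitely many consumers and from a symmetry between two periods. Random dates of price changes cause no difficulty, because changing which good a buyer takes moves none of them. We have not studied estimation. In particular, we leave open how estimators based on \eqref{eq:did} compare with conditional maximum likelihood.

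\appendix
\section*{Appendix}

\section{An example on the rank condition}\label{app:example}

This example is not used in the proof. It shows that Part 2 becomes false if $\{k:n_k>0\}$ is replaced by $\{k:\tau_{k-1}<\tau_k\}$.

\medskip
Take $K=3$, $s\equiv1$ and fixed prices for which the three functions are linearly independent. Let $Q_k(c)$ be the distribution of sales when $\xi_a=\xi_b=c$ and period $k$ covers all of $(0,1]$. Let $R$ be their distribution when $\xi_a=\xi_b=1$ and, for $k=1,2$, the firm sets $\tau_k=k/3$ if $N(k/3)=0$ and $\tau_k=1$ otherwise. Under this rule, put $w_k=\Pr(N(k/3)=0)>0$. Compared with never changing prices, the first change replaces $Q_1(2/3)$ by $Q_2(2/3)$ on an event of probability $w_1$. The second replaces $Q_2(1/3)$ by $Q_3(1/3)$ on an event of probability $w_2$. Therefore
\[
R+w_1Q_1(2/3)+w_2Q_2(1/3)=Q_1(1)+w_1Q_2(2/3)+w_2Q_3(1/3).
\]
Dividing by $1+w_1+w_2$ gives one distribution $P_\eps$, with $\eps=(\eps_a,\eps_b)$, written as a mixture of markets in two ways. On the left, all three periods open with positive probability. On the right, each market uses a single period $k$. That mixture can be generated by any other elasticities $\eps'$, upon replacing $\xi_d$ by $\xi_dp_{dk}^{\eps'_d-\eps_d}$.

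\medskip
Now consider $(P_\eps+P_{\eps'})/2$. It is generated by $\eps$, using the left side for $P_\eps$ and the right side for $P_{\eps'}$. It is also generated by $\eps'$, using the opposite sides. In both cases all three periods open with positive probability, yet the data cannot distinguish $\eps$ from $\eps'$.

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

We use the standard construction of Poisson processes \citep[Chapter 3]{lp}. The union of independent Poisson processes is Poisson, with the sum of their intensities. A Poisson process whose intensity measure $\nu$ has mass $L\in(0,\infty)$ is distributed as $M$ i.i.d.\ draws from $\nu/L$, where $M$ is Poisson with mean $L$ and independent of the draws.

\subsection{The binomial split (Part 1)}

Condition on $Z$, and discard the consumers whose valuation is below $\underline p=\min_{d,k}p_{dk}$, since they never buy. The remaining intensity has mass $L=\sum_d\xi_d\,\underline p^{-\eps_d}$ and has product form. So the market consists of $M$ i.i.d.\ consumers, each with a date of density $s$ and an independent \emph{type} (good, valuation) such that
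\[
\Pr(\text{good}=d,\ \text{valuation}\ge p_{dk}\mid Z)=\mu_{dk}/L.
\]
Condition also on the list of dates $T=(t_1<\dots<t_M)$. The types, taken in order of arrival, are still i.i.d.\ with this distribution.

\medskip
Let $Y_i\in\{a,b,0\}$ be the purchase of consumer $i$, with $0$ for none, and let $B=\{i:Y_i\ne0\}$ be the set of buyers. The event $\{\tau_k<t\}$ is the union of the events $\{\tau_k\le q\}$ over rationals $q<t$. By Assumption \ref{hyp:prices}, the period in force at $t$ is thus a measurable function of $Z$, $t$ and the dates of the sales before $t$. So consumer $i$ faces a period $k_i(B)$ that depends only on $B\cap\{1,\dots,i-1\}$. Her type is independent of $(Y_1,\dots,Y_{i-1})$, which is a function of the earlier types. For any $y\in\{a,b,0\}^M$, with $A=\{i:y_i\ne0\}$, the chain rule then gives
\begin{equation}\label{eq:product}
\Pr(Y=y\mid Z,T)=\prod_{i\in A}\frac{\mu_{y_i,k_i(A)}}{L}\ \prod_{i\notin A}\Big(1-\frac{\mu_{k_i(A)}}{L}\Big).
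\end{equation}
Summing over $y_i\in\{a,b\}$ for $i\in A$ gives $\Pr(B=A\mid Z,T)$, which is the same expression with $\mu_{k_i(A)}$ in place of $\mu_{y_i,k_i(A)}$. When this probability is positive, dividing by it yields
\[
\Pr(Y=y\mid Z,T,B=A)=\prod_{i\in A}\frac{\mu_{y_i,k_i(A)}}{\mu_{k_i(A)}}.
\]
Hence, given $(Z,T,B)$, the totals $n_k$ are known and the $n_{bk}$ are independent $\mathrm{Binomial}(n_k,\mu_{bk}/\mu_k)$ variables. This joint distribution depends only on $(\xi_a,\xi_b,p,n_1,\dots,n_K)$, and its $k$-th marginal only on $(\xi_a,\xi_b,p,n_k)$. Since $\mu_{bk}/\mu_k=\Lambda(\ln(\mu_{bk}/\mu_{ak}))$, Part 1 follows by iterated expectations.

\subsection{The elasticities (Part 2)}

By Part 1, for $j\ne k$,
\[
C_{jk}=\E\Big[\ind{n_jn_k>0}\frac{\mu_{aj}\mu_{bk}}{\mu_j\mu_k}\,\Big|\,p\Big]
=p_{aj}^{-\eps_a}p_{bk}^{-\eps_b}\ \E\Big[\ind{n_jn_k>0}\frac{\xi_a\xi_b}{\mu_j\mu_k}\,\Big|\,p\Big].
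\]
The last expectation is symmetric in $(j,k)$. It is finite because $C_{jk}\le1$, and positive when $\Pr(n_jn_k>0\mid p)>0$. Dividing $C_{jk}$ by $C_{kj}$ gives \eqref{eq:did}.

\medskip
Under the condition of Part 2, there are periods $j,k,\ell$ and a set of values of $p$ of positive probability on which $\Pr(n_jn_kn_\ell>0\mid p)>0$ and the log-price pairs of these three periods are not on a line. On that set, Equation \eqref{eq:did} for $(j,k)$ and $(j,\ell)$ is a nonsingular linear system in $(\eps_a,\eps_b)$. The distribution of the data determines this system, and therefore its solution.

\subsection{Nonempty periods and quotas (Part 3)}

Let $E_k$ be the event that each of the first $k$ periods has a sale. By Part 2, it suffices to show that $\Pr(E_K\mid Z)>0$ almost surely. Fix $Z$.

\medskip
With quotas, $E_K$ occurs if $M>c_1+\dots+c_{K-1}$ and all valuations exceed all prices. This has positive probability.

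\medskip
With nonempty periods, we use induction from the sure event $E_0$. Suppose that $E_{k-1}$ has positive probability, and draw one more consumer independently. Since $s>0$, there is a positive probability that $E_{k-1}$ occurs and that she arrives in $(\tau_{k-1},\tau_k]$ with a valuation above all prices. Adding her to the market changes nothing before her arrival, so the earlier sales stand and she buys in period $k$. Thus $E_k$ has positive probability in a market of $m$ i.i.d.\ consumers, for some $m$. As $\Pr(M=m\mid Z)>0$, we get $\Pr(E_k\mid Z)>0$. \hfill$\square$

\end{document}
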